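\documentclass[aps,pra,onecolumn,eqsecnum,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\rhoN}{\rho^{\otimes N}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{A short proof of the optimal fidelity for estimating qubit mixed states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Bagan, Ballester, Gill, Monras and Mu\~noz-Tapia on estimating a qubit mixed state from $N$ copies. For states in the Bloch ball, a single measurement maximizes the mean fidelity for every $N$ and every isotropic prior. The maximum is $1-(3+2\langle r\rangle)/(4N)+o(1/N)$, where $\langle r\rangle$ is the mean length of the Bloch vector. For states in the equatorial plane it is $1-1/(2N)+o(1/N)$, and a prior-independent measurement attains this value. We split the infidelity exactly into a purity term and a direction term, and we treat the total spin as a binomial variable plus a geometric one. No Wigner matrices, expansions of binomial sums or Gaussian approximations of quantum states are needed. The asymptotic formulas are proved for every prior density, smooth or not.
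\end{abstract}

\maketitle

\section{Introduction}

A qubit in an unknown mixed state is described by the direction of its Bloch vector and by the length $r$ of that vector, here called the purity. Given $N$ copies of the qubit, and the freedom to measure them jointly, one wants to know how large the mean fidelity of an estimate can be and which measurement achieves it.

Bagan, Ballester, Gill, Monras and Mu\~noz-Tapia~\cite{BBGMM} treated this question for rotationally invariant priors, both on the Bloch ball (the 3D case) and on its equatorial disc (the 2D case). The exact 3D optimum goes back to Vidal \emph{et al.}~\cite{vidal}, and its large-$N$ behavior had been found for the Bures prior~\cite{BBMR}. Ref.~\cite{BBGMM} rederived the exact optimum, obtained the $1/N$ term for a general prior in both cases, and exhibited an asymptotically optimal 2D measurement.

The answers are simple, but the known derivations are long. That of Ref.~\cite{BBGMM} expresses the fidelity through Wigner matrices, expands the resulting binomial sums to second order, and uses the van Trees inequality~\cite{GL} with a smoothed prior to prove optimality in 2D. A second route combines the pointwise analysis of Hayashi and Matsumoto~\cite{HM} with Gill's Bayesian version of the Holevo bound~\cite{gill}. A third uses local asymptotic normality~\cite{GK,GJK,AG}, which approximates the copies by a Gaussian state. On the last two routes one must still control the errors uniformly enough to average over the prior, including near $r=0$ and $r=1$.

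Our proof never evaluates the exact fidelity at large $N$. It works with two random variables, the total spin $j$ and its component $m$ along the Bloch vector. The second is binomial and $j-m$ is a truncated geometric variable. The purity error then becomes a coin-tossing problem, while the direction error is governed by the mean of $j-m$. In 2D, one comparison with the mean of $J_x$ replaces the asymptotics of the Wigner matrices. Besides standard facts on angular momentum, we use only the central limit theorem for coin tosses and elementary integration theory.

Several ingredients are borrowed. The two measurements are those of Refs.~\cite{vidal,BBGMM}. The 2D one was introduced for known purity by D'Ariano, Macchiavello and Perinotti~\cite{DMP}, who observed its efficiency numerically. The 3D one has recently been analyzed again for direction estimation~\cite{TTK}. The purity guess $2j/N$ is that of Keyl and Werner~\cite{KW}, and our bound on its mean square error adapts an argument of O'Donnell and Wright~\cite{OW}. The geometric law is the thermal state of Refs.~\cite{HM,GK}, and a local form of our splitting appears in Ref.~\cite{AG}. We certify exact optimality by an operator inequality, as in Refs.~\cite{holevo,YKL}. Our asymptotic lower bounds use the integration by parts that underlies the van Trees inequality, together with Helstrom's logarithmic derivative~\cite{helstrom}. What we add is the argument that assembles these pieces, in particular Eq.~\eqref{key2D} and the treatment of arbitrary densities in Sec.~\ref{sec:purity}.

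Section~\ref{sec:prelim} sets up the problem and states the theorem. Section~\ref{sec:finite} contains the calculations at finite $N$, and Sec.~\ref{sec:bayes} completes the proof. Section~\ref{sec:pointwise} draws the consequences for a fixed state, and Sec.~\ref{sec:concl} concludes. An appendix, not used in the proof, discusses the 2D optimum at finite $N$.

\section{Preliminaries}\label{sec:prelim}

The unknown state is $\rho=(\openone+r\,\vec n\cdot\vec\sigma)/2$, with eigenvalues $p=(1+r)/2$ and $q=(1-r)/2$. Its prior is $d\rho=w(r)\,dr\,dn$, where $dn$ is the uniform probability measure on the unit sphere (3D) or on its equator $z=0$ (2D). We put $\langle r\rangle=\int_0^1 r\,w(r)\,dr$.

A \emph{scheme} consists of a positive operator valued measure (POVM) $\{O_\chi\}$ on the $N$ copies and, for each outcome $\chi$, a guess with Bloch vector $R_\chi\vec\mu_\chi$, where $0\le R_\chi\le1$ and $|\vec\mu_\chi|=1$. For continuous outcomes, sums over $\chi$ are integrals. If $\gamma$ is the angle between $\vec\mu$ and $\vec n$, the fidelity of the guess is~\cite{hubner}
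\begin{equation}\label{fid}
f=\tfrac12\Big(1+\sqrt{1-r^2}\sqrt{1-R^2}+rR\cos\gamma\Big).
\end{equation}
In 2D we consider only equatorial guesses, since deleting the $z$ component of a guess cannot decrease $f$. We write $\E$ for the average over state and outcome, and $\E_r$ for the same average at fixed purity. The quantity to be maximized is $F=\E f$.

With the unit vector $\ub(r)=(\sqrt{1-r^2},\,r)$, Eq.~\eqref{fid} reads $4(1-f)=|\ub(R)-\ub(r)|^2+2rR(1-\cos\gamma)$. Hence
\begin{equation}\label{split}
4N(1-F)=\cP+\cD,\qquad
\cP=N\,\E|\ub(R)-\ub(r)|^2,\qquad
\cD=N\,\E[2rR(1-\cos\gamma)].
\end{equation}
We call $\cP$ the purity cost and $\cD$ the direction cost.

Let $\vec J$ be the total spin. Fix an orthogonal decomposition of $(\mathbb C^2)^{\otimes N}$ into irreducible blocks, and let $n_j$ be the number of blocks with spin $j$ and dimension $d_j=2j+1$. (Explicitly, $n_j=\binom{N}{N/2-j}d_j/(N/2+j+1)$, but we never use this.) The state $\rhoN$ is a function of $\vec n\cdot\vec J$: where $\vec n\cdot\vec J=m$, it has eigenvalue
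\begin{equation}
\lambda_m=p^{N/2+m}q^{N/2-m}.
\end{equation}
So $\rhoN$ is block diagonal, and it can be prepared in two steps. First draw a pair $(j,m)$, $|m|\le j$, with probability
\begin{equation}\label{Pjm}
P(j,m|r)=n_j\lambda_m .
\end{equation}
Then prepare the maximally mixed state on the subspace where $\vec J^{\,2}=j(j+1)$ and $\vec n\cdot\vec J=m$. We always imagine that this has been done, so that $j$ and $m$ are random variables whatever the measurement. They have three properties.
\begin{enumerate}
\item[(a)] Given $(j,m)$, the outcome of any measurement is independent of $r$. Indeed, $\vec n$ is independent of $(r,j,m)$ and the second step does not involve $r$.
\item[(b)] Given $r$, the variable $2m$ is a sum of $N$ independent signs of mean $r$.
\item[(c)] Given $j$ and $0<r<1$, the gap $\nu=j-m\ge0$ has probabilities proportional to $(q/p)^\nu$ on $\{0,\dots,2j\}$. It is a geometric variable of mean $q/r$ conditioned on $\nu\le 2j$. This conditioning lowers all moments, so $\E_r\nu^4$ is bounded uniformly in $N$, and $\bar\nu_j=\E_r[\nu\,|\,j]$ satisfies
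\begin{equation}\label{nubar}
\bar\nu_j\le q/r,\qquad \lim_{j\to\infty}\bar\nu_j=q/r .
\end{equation}
\end{enumerate}
By (b) and (c), $\hat r=2j/N=2m/N+2\nu/N$ tends to $r$ in probability for each $0<r<1$.

The two measurements of interest first identify the block, and so reveal $j$. Within the block they use
\begin{align}
\text{3D:}\quad &O_{\vec\mu}=d_j\ket{\vec\mu}\bra{\vec\mu}\,d\mu,
&&(\vec\mu\cdot\vec J)\ket{\vec\mu}=j\ket{\vec\mu},\label{coh}\\
\text{2D:}\quad &O_\phi=\ket\phi\bra\phi\,\frac{d\phi}{2\pi},
&&\ket\phi=\sum_{k=-j}^j e^{-ik\phi}\ket k.\label{phase}
\end{align}
Here $\ket{\vec\mu}$ is normalized, $d\mu$ is the uniform probability measure on the sphere, and $\{\ket k\}$ is the standard eigenbasis of $J_z$ in the block. In 2D we set $\vec\mu=(\cos\phi,\sin\phi,0)$. In each case, the \emph{reference scheme} is this measurement with the guess $\hat r\vec\mu$. It does not depend on the prior.

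\begin{theorem}
Let $F^{\rm 3D}$ and $F^{\rm 2D}$ be the suprema of $F$ over all schemes on $N$ copies.

(i) For every $N$ and every probability distribution of the purity,
\begin{equation}\label{exact}
F^{\rm 3D}=\frac12\Big(1+\sum_j n_j|\vb_j|\Big),\qquad
\vb_j=(v_j^0,v_j^z)=\int_0^1 dr\,w(r)\sum_{m=-j}^j\lambda_m\Big(\sqrt{1-r^2},\ \frac{rm}{j+1}\Big).
\end{equation}
The measurement~\eqref{coh} attains this value with the guess $R_j\vec\mu$ defined by $\vb_j=|\vb_j|\,\ub(R_j)$.

(ii) For every probability density $w$ on $[0,1]$,
\begin{equation}\label{asym}
F^{\rm 3D}=1-\frac{3+2\langle r\rangle}{4N}+o(1/N),\qquad
F^{\rm 2D}=1-\frac1{2N}+o(1/N).
\end{equation}
The reference schemes attain these values up to $o(1/N)$.
\end{theorem}

In (i), $w(r)\,dr$ may have atoms. In (ii) it may not: for pure states Eq.~\eqref{exact} gives $F^{\rm 3D}=(N+1)/(N+2)$, which disagrees with Eq.~\eqref{asym}.

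\section{Finite number of copies}\label{sec:finite}

\subsection{3D states}

In a block of spin $j$, any function $g$ satisfies
\begin{equation}\label{avg}
\int dn\;g(\vec n\cdot\vec J)=\frac{\sum_m g(m)}{d_j}\,\openone,\qquad
\int dn\;\vec n\,g(\vec n\cdot\vec J)=\frac{\sum_m m\,g(m)}{d_j\,(j+1)}\,\frac{\vec J}{j},
\end{equation}
where $\vec J/j$ means $0$ if $j=0$. The first integral commutes with rotations, so it is a multiple of $\openone$ by Schur's lemma. The second is a vector operator on an irreducible block, so it is a multiple of $\vec J$ by the Wigner--Eckart theorem~\cite{edmonds}. The constants follow by taking traces, in the second case after a scalar product with $\vec J$. The choice $g(m)=d_j\delta_{mj}$ shows that Eq.~\eqref{coh} defines a POVM and that
\begin{equation}\label{firstmoment}
\int\vec\mu\;O_{\vec\mu}=\frac{\vec J}{j+1}.
\end{equation}

For any scheme,
\begin{equation}\label{defA}
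2F-1=\sum_\chi\tr\big[O_\chi A(R_\chi,\vec\mu_\chi)\big],\qquad
A(R,\vec\mu)=\int d\rho\,(2f-1)\,\rhoN .
\end{equation}
The operator $A$ is block diagonal. By Eq.~\eqref{avg} with $g(m)=\lambda_m$, its blocks are
\begin{equation}\label{dual}
A(R,\vec\mu)=\frac1{d_j}\Big(\sqrt{1-R^2}\;v_j^0\,\openone+R\,v_j^z\,\frac{\vec\mu\cdot\vec J}{j}\Big)
\le\frac{\ub(R)\cdot\vb_j}{d_j}\,\openone\le\frac{|\vb_j|}{d_j}\,\openone .
\end{equation}
We used $v_j^z\ge0$, which holds because $\lambda_m\ge\lambda_{-m}$ for $m\ge0$. Let $Y$ be the operator equal to $|\vb_j|/d_j$ on each block of spin $j$. Then $A\le Y$ for every guess, so
\begin{equation}
2F-1\le\tr Y=\sum_j n_j|\vb_j| .
\end{equation}
Equality holds if and only if (almost) every $O_\chi$ is supported in the kernel of $Y-A(R_\chi,\vec\mu_\chi)$. For $R=R_j$ this kernel contains the vector $\ket{\vec\mu}$ of each spin-$j$ block. This proves part (i).

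The same argument shows in what sense the optimum is unique. In a block with $v_j^z>0$, the kernel is zero unless $R=R_j$, and it is then spanned by $\ket{\vec\mu}$.

We shall also need the direction cost of the measurement~\eqref{coh} when $R$ is a function of $j$. By Eq.~\eqref{firstmoment}, $\E_r[\cos\gamma\,|\,j,m]=m/(j+1)$. Therefore $\E_r[1-\cos\gamma\,|\,j]=(1+\bar\nu_j)/(j+1)$, and
\begin{equation}\label{key3D}
\cD=\E\Big[\frac{2NR}{j+1}\;r(1+\bar\nu_j)\Big].
\end{equation}

\subsection{2D states}

We now bound the direction error of the measurement~\eqref{phase} at a fixed purity $0<r<1$. Let $\rho_0$ be the state with $\vec n$ along the $x$ axis. Put $h=j+\frac12$, and for $s=-h,-h+1,\dots,h$ define
\begin{equation}
b_{js}=\frac{n_j}2\sum_\pm\bra{s\pm\tfrac12}\rho_0^{\otimes N}\ket{s\pm\tfrac12},\qquad
c_{js}=n_j\bra{s+\tfrac12}\rho_0^{\otimes N}\ket{s-\tfrac12}.
\end{equation}
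The matrix elements are taken in a block of spin $j$, with $\ket k=0$ for $|k|>j$. We have
\begin{equation}\label{cb}
0\le c_{js}\le b_{js}.
\end{equation}
The left inequality holds because $\rho_0^{\otimes N}$ is a positive multiple of $\exp[\ln(p/q)J_x]$ and $J_x$ has nonnegative entries. The right one holds because $\rho_0^{\otimes N}$ is a positive operator.

The numbers $b_{js}$ form a probability distribution. It is obtained by measuring $j$ and $J_z$ on $\rho_0^{\otimes N}$, and adding $\pm\frac12$ to the value of $J_z$ according to a fair coin. Under this distribution $j$ has the same law as in Eq.~\eqref{Pjm}, and $2s$ is a sum of $N+1$ independent fair signs.

If $\vec n$ has azimuth $\theta$, we may take $\gamma=\phi-\theta$, and $\bra\phi\rhoN\ket\phi=\sum_{kl}e^{i(k-l)\gamma}\bra k\rho_0^{\otimes N}\ket l$. Integration against $\cos\gamma$ selects $k-l=\pm1$, which gives
\begin{equation}
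\E_r[h(1-\cos\gamma)]=\sum_{js}h\,(b_{js}-c_{js}).
\end{equation}
The same entries $c_{js}$ determine the mean of $J_x$. Since $\bra{s+\frac12}J_x\ket{s-\frac12}=\frac12\sqrt{h^2-s^2}$,
\begin{equation}
\E_r m=\tr(\rho_0^{\otimes N}J_x)=\sum_{js}\sqrt{h^2-s^2}\;c_{js}.
\end{equation}
Combining the last two equations, we obtain
\begin{equation}\label{key2D}
\E_r[h(1-\cos\gamma)]=\E_r[h-m]-\sum_{js}\big(h-\sqrt{h^2-s^2}\big)c_{js}
\le\frac1{2r}-\sum_{js}\frac{s^2}{2h}\,c_{js}.
\end{equation}
The last step uses $\E_r[h-m]\le\frac12+q/r=1/(2r)$, from Eq.~\eqref{nubar}, and $h-\sqrt{h^2-s^2}\ge s^2/(2h)$.

\section{Asymptotics: Bayesian fidelity}\label{sec:bayes}

In this section $w$ is a density, so $0<r<1$ almost surely. We compute the two costs in Eq.~\eqref{split} separately. Fatou's lemma is used in the following form: if $X_N\ge0$ tends to $X$ in probability or in distribution, then $\liminf\E X_N\ge\E X$.

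\subsection{Purity}\label{sec:purity}

We show that, in both 3D and 2D,
\begin{equation}\label{purity}
\cP\to1\ \text{ for the reference scheme},\qquad
\liminf_{N\to\infty}\cP\ge1\ \text{ for every sequence of schemes}.
\end{equation}
Define
\begin{equation}
\xib=\sqrt N\,[\ub(\hat r)-\ub(r)],\qquad
Z=\frac{2m-Nr}{\sqrt{N(1-r^2)}},\qquad
\tb=\sqrt{1-r^2}\;\ub'(r)=(-r,\sqrt{1-r^2}).
\end{equation}
Note that $|\tb|=1$. By (b), $\E_rZ^2=1$ and $\E_rZ^4\le4/(1-r^2)$.

\emph{The reference scheme.} Fix $0<r<1$. Since $\ub$ is bounded on $[0,1]$ and smooth near $r$, we have $|\ub(\hat r)-\ub(r)-\ub'(r)(\hat r-r)|\le C_r(\hat r-r)^2$ for all $\hat r\in[0,1]$. Moreover,
\begin{equation}
\sqrt N(\hat r-r)=\sqrt{1-r^2}\,Z+2\nu/\sqrt N,
\end{equation}
and $Z$ and $\nu$ have bounded fourth moments. It follows that $\E_r|\xib-Z\tb|^2\to0$.

To average over $r$ we need a uniform bound. Since $j\ge m$,
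\begin{equation}
(j-Nr/2)^2\le(m-Nr/2)^2+[\,j(j+1)-m^2\,]-m .
\end{equation}
The bracket has mean $N/2$, because each of the two components of $\vec J$ orthogonal to $\vec n$ has mean square $N/4$. Hence $N\E_r(\hat r-r)^2\le(1-r^2)+2(1-r)\le4(1-r)$. Also,
\begin{equation}
|\ub(\hat r)-\ub(r)|^2=(\hat r-r)^2\bigg[1+\frac{(\hat r+r)^2}{\big(\sqrt{1-\hat r^2}+\sqrt{1-r^2}\big)^2}\bigg]
\le(\hat r-r)^2\bigg[1+\frac{(1+r)^2}{1-r^2}\bigg]=\frac{2(\hat r-r)^2}{1-r}.
\end{equation}
Thus $\E_r|\xib|^2\le8$ for all $N$ and $r$, and dominated convergence gives
\begin{equation}\label{linear}
\E|\xib-Z\tb|^2\to0 .
\end{equation}
As $\E|Z\tb|^2=1$, the purity cost $\E|\xib|^2$ of the reference scheme tends to $1$.

\emph{Arbitrary schemes.} By (a), no guess estimates $\ub(r)$ better in mean square than its conditional expectation given $(j,m)$. Since $\hat r$ is a function of $j$, this means that
\begin{equation}
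\cP\ge\E|\xib|^2-\E\big|\E[\xib\,|\,j,m]\big|^2 .
\end{equation}
Conditional expectation is a contraction in $L^2$. By Eq.~\eqref{linear}, it therefore suffices to show that $\etab=\E[Z\tb\,|\,j,m]$ tends to $0$ in $L^2$.

We first show convergence in $L^1$. We have $\E|\etab|=\Lambda_N(w\tb)$, where
\begin{equation}
\Lambda_N(\gb)=\sum_{jm}\bigg|\int_0^1\gb(r)\,Z\,P(j,m|r)\,dr\bigg|
\end{equation}
for integrable $\gb:(0,1)\to\mathbb R^2$. This is a seminorm, and $\Lambda_N(\gb)\le\|\gb\|_1$ because $\E_r|Z|\le1$. Differentiating Eq.~\eqref{Pjm} gives $ZP=\sqrt{(1-r^2)/N}\;\partial_rP$. If $\gb$ is smooth with compact support in $(0,1)$, integration by parts then yields
\begin{equation}
\Lambda_N(\gb)\le N^{-1/2}\,\big\|\big(\sqrt{1-r^2}\,\gb\big)'\big\|_1\to0 .
\end{equation}
Such functions are dense in $L^1$, so $\Lambda_N(\gb)\to0$ for every integrable $\gb$, as in the Riemann--Lebesgue lemma. In particular $\E|\etab|\to0$.

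Finally, for any $K>0$, split according to whether $|Z|\le K$. Using $\E|\etab|^2\le1$ and the moments of $Z$, we get
\begin{equation}
\E|\etab|^2=\E[\etab\cdot Z\tb]\le K\,\E|\etab|+\bigg(\E\min\Big\{1,\frac4{K^2(1-r^2)}\Big\}\bigg)^{1/2}.
\end{equation}
Letting $N\to\infty$ and then $K\to\infty$ completes the proof of Eq.~\eqref{purity}.

\subsection{Direction: 3D states}

For the reference scheme, $2NR/(j+1)\le4$, and $r(1+\bar\nu_j)\le r+q=p$ by Eq.~\eqref{nubar}. Equation~\eqref{key3D} gives $\cD\le4\,\E p=2+2\langle r\rangle$ for every $N$. With Eq.~\eqref{purity}, this yields $\limsup4N(1-F)\le3+2\langle r\rangle$.

The optimal scheme of part (i) is at least as good, so its purity cost is bounded and $R_j-r\to0$ in probability. Since also $2j/N\to r>0$, the factor $2NR_j/(j+1)$ in Eq.~\eqref{key3D} tends to $4$ in probability. The other factor tends to $p$ by Eq.~\eqref{nubar}. Fatou's lemma gives $\liminf\cD\ge2+2\langle r\rangle$. Together with $\liminf\cP\ge1$, this proves part (ii) in 3D.

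\subsection{Direction: 2D states}

\emph{The reference scheme.} Fix $0<r<1$. Equations~\eqref{cb} and~\eqref{key2D} give $\sum_{js}h(b_{js}-c_{js})\le1/(2r)$, with nonnegative terms. Hence, for every $K>0$,
\begin{equation}
\sum_{js}(b_{js}-c_{js})\le\sum_{h\le K}\sum_s b_{js}+\frac1{2rK}.
\end{equation}
Since $h\to\infty$ in probability, the left side tends to $0$.

Under the distribution $b$, the variable $2s/\sqrt N$ tends in law to a standard normal variable $G$, and $2h/N\to r$ in probability. So $s^2/(2h)$ tends in law to $G^2/(4r)$. For every $K>0$,
\begin{equation}
\sum_{js}\frac{s^2}{2h}\,c_{js}\ \ge\ \sum_{js}\min\Big\{\frac{s^2}{2h},K\Big\}\,b_{js}-K\sum_{js}(b_{js}-c_{js})
\ \longrightarrow\ \E_r\min\Big\{\frac{G^2}{4r},K\Big\}.
\end{equation}
The limit tends to $1/(4r)$ as $K\to\infty$. By Eq.~\eqref{key2D}, the quantity $4r\,\E_r[h(1-\cos\gamma)]$ therefore has limit superior at most $1$. It also never exceeds $2$, so we may average over $r$:
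\begin{equation}\label{upper2D}
\limsup\cD=\limsup\E[4rj(1-\cos\gamma)]\le1 .
\end{equation}
With Eq.~\eqref{purity}, this yields $\limsup4N(1-F)\le2$.

\emph{Arbitrary schemes.} Let $\theta$ and $\phi_\chi$ be the azimuths of $\vec n$ and $\vec\mu_\chi$, and put $\gamma=\phi_\chi-\theta$. The operator $L=2r\,(\partial_\theta\vec n)\cdot\vec J$ satisfies
\begin{equation}
\partial_\theta\rhoN=\tfrac12(L\rhoN+\rhoN L),\qquad \tr(\rhoN L^2)=Nr^2 .
\end{equation}
Both identities follow from the case $N=1$, because $L$ is a sum of one-qubit operators of mean zero. Integrating by parts in $\theta$, we find
\begin{equation}
\E_r[\sqrt R\cos\gamma]=\int_0^{2\pi}\frac{d\theta}{2\pi}\sum_\chi\sqrt{R_\chi}\,\sin\gamma\;\operatorname{Re}\tr(O_\chi L\rhoN).
\end{equation}
By the Cauchy--Schwarz inequality, $|\tr(O_\chi L\rhoN)|^2\le\tr(O_\chi\rhoN)\tr(O_\chi L\rhoN L)$. A second application, over $\theta$ and $\chi$, gives $(\E_r[\sqrt R\cos\gamma])^2\le Nr^2\,\E_r[R\sin^2\gamma]$. Since $\sin^2\gamma\le2(1-\cos\gamma)$,
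\begin{equation}\label{lower2D}
\cD\ge\int_0^1 dr\,w(r)\,\frac{(\E_r[\sqrt R\cos\gamma])^2}{r}.
\end{equation}

It is enough to consider sequences of schemes at least as good as the reference scheme. For these $F\to1$, so Eq.~\eqref{split} shows that $R\to r$ and $\cos\gamma\to1$ in probability. All these variables are bounded, so $\E_r[\sqrt R\cos\gamma]\to\sqrt r$ in $L^1(w\,dr)$. Fatou's lemma and Eq.~\eqref{lower2D} give $\liminf\cD\ge1$. Together with $\liminf\cP\ge1$, this proves part (ii) in 2D and completes the proof of the theorem.\hfill$\square$

\section{Asymptotics: Pointwise fidelity}\label{sec:pointwise}

The reference schemes are covariant, so their mean fidelity at a given state depends only on its purity. We saw that $\E_r|\xib|^2\to1$ for each $0<r<1$. The arguments for the direction cost apply unchanged to a prior concentrated at one such $r$. Hence
\begin{equation}\label{pointwise}
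\lim_{N\to\infty}4N(1-\E_rf)=C(r),\qquad
C(r)=\begin{cases}3+2r&\text{in 3D},\\ 2&\text{in 2D}.\end{cases}
\end{equation}
These are the values of the Holevo bound found in Refs.~\cite{HM,BBGMM}. Our uniform estimates also give $1-\E_rf\le3/N$ for every $N$ and, by continuity, for every $r\in[0,1]$.

Because the theorem allows any density, it implies pointwise optimality with no unbiasedness assumption, in the sense of Le Cam~\cite{lecam}. Every sequence of schemes satisfies
\begin{equation}
\limsup_{N\to\infty}4N(1-\E_rf)\ge C(r)\quad\text{for almost every }r .
\end{equation}
Otherwise, for some integer $\ell$, the inequality $4N(1-\E_rf)\le C(r)-1/\ell$ would hold for all $N\ge\ell$ on a set of purities of positive measure. The uniform density on that set would then contradict Eq.~\eqref{asym}.

\section{Conclusions}\label{sec:concl}

We have proved the exact 3D optimum and both asymptotic formulas of Ref.~\cite{BBGMM} for every prior density. The exact result is the operator inequality~\eqref{dual}. Asymptotically, the purity contributes $1$ to $4N(1-F)$, as it would for a classical coin. The direction contributes $2+2\langle r\rangle$ in 3D and $1$ in 2D, and both values come from the mean $q/r$ of a geometric variable. For the Bures prior, where $\langle r\rangle=8/(3\pi)$, one recovers the coefficient $3/4+4/(3\pi)$ of $1/N$ found in Ref.~\cite{BBMR}. We have not estimated the $o(1/N)$ remainders, which would require some regularity of $w$.

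\appendix

\section{The 2D optimum at finite $N$}

Ref.~\cite{BBGMM} also reduces the 2D problem at finite $N$ to a maximization over real vectors, and notes that its solution can depend on the prior. For completeness we prove both facts. The reduction follows that paper.

In a block of spin $j$, put
\begin{equation}
\alpha_k=\int_0^1dr\,w(r)\sqrt{1-r^2}\,\bra k\rho_0^{\otimes N}\ket k,\qquad
\beta_k=\int_0^1dr\,w(r)\,r\,\bra{k+1}\rho_0^{\otimes N}\ket k\ge0 .
\end{equation}
For a guess with purity $R$ and azimuth $\phi$, the operator $A$ of Eq.~\eqref{defA} is tridiagonal, with $A_{kk}=\sqrt{1-R^2}\,\alpha_k$ and $A_{k+1,k}=\frac12R\beta_ke^{-i\phi}$. Put $y_{\chi k}=\bra kO_\chi\ket k^{1/2}$. Positivity gives $|\bra kO_\chi\ket{k+1}|\le y_{\chi k}y_{\chi,k+1}$. So the block contributes at most
\begin{equation}\label{var}
\sum_\chi\bigg[\Big(\sum_k\alpha_ky_{\chi k}^2\Big)^2+\Big(\sum_k\beta_ky_{\chi k}y_{\chi,k+1}\Big)^2\bigg]^{1/2}
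\end{equation}
to $2F-1$. Conversely, take any $y_{\chi k}\ge0$ with $\sum_\chi y_{\chi k}^2=1$. The vectors $\sum_ky_{\chi k}e^{-ik\phi}\ket k$, weighted by $d\phi/2\pi$, form a POVM that attains Eq.~\eqref{var} with the best guesses. Thus $2F^{\rm 2D}-1$ is the sum over blocks of the supremum of Eq.~\eqref{var}. The measurement~\eqref{phase} corresponds to a single $\chi$ with $y\equiv1$.

Now take $N=6$ and $j=3$. For the prior concentrated at $r=1$, all $\alpha_k$ vanish and $\beta_k>0$ for $-j\le k<j$. Since $\sum_\chi y_{\chi k}y_{\chi,k+1}\le1$, an optimal measurement must have $y_{\chi k}$ independent of $k$. For any prior, such a $y$ gives the same value in Eq.~\eqref{var} as $y\equiv1$.

Next consider a density supported in $[0,\delta]$, with second moment $\tau$. Start from $y\equiv1$, whose best guess has $\ub(R)\propto(\sum_k\alpha_k,\sum_k\beta_k)$. Move a weight $\epsilon$ from $y_j^2$ to a new outcome. To first order in $\epsilon$, Eq.~\eqref{var} changes by
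\begin{equation}\label{gain}
\epsilon\Big[\big(1-\sqrt{1-R^2}\big)\alpha_j-\tfrac12R\beta_{j-1}\Big].
\end{equation}
Let $a_k=\sqrt{j(j+1)-k(k+1)}$ and $\bar a=\sum_ka_k/d_j$. As $\delta\to0$, the expansion $\rho_0^{\otimes N}=2^{-N}[\openone+2rJ_x+O(r^2)]$ gives $\alpha_k\sim2^{-N}$, $\beta_k\sim2^{-N}\tau a_k$ and $R\sim\tau\bar a$. The bracket in Eq.~\eqref{gain} is therefore $2^{-N-1}R\tau\,[\bar a-a_{j-1}+o(1)]$. For $j=3$,
\begin{equation}
\bar a=\tfrac27\big(\sqrt6+\sqrt{10}+\sqrt{12}\big)>\sqrt6=a_{j-1}.
\end{equation}
So $y\equiv1$ is not optimal for small $\delta$, and no measurement on six copies is optimal for all 2D priors.

\end{document}
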